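# A SHORT CONVERGENCE PROOF FOR THE ADAPTIVE MULTILEVEL INEXACT SQP METHOD OF ZIEMS AND ULBRICH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem for the adaptive multilevel trust-region SQP method of Ziems and Ulbrich. The setting is theirs: nested conforming discretizations, reliable error estimators, and standard smoothness and uniform boundedness assumptions. We make explicit two conditions on which the original proof also relies: mesh refinement does not stall the iteration, and the curvature of the reduced model is bounded from both sides. The method then stops for every positive tolerance. For tolerance zero it either stops at a stationary point or drives the residual of the infinite-dimensional optimality system to zero along a subsequence. The proof rests on two inequalities that involve only the trust-region radius and the penalty parameter. It also shows that one of the two accuracy requirements on the tangential residual can be omitted.

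**Key words.** PDE-constrained optimization, trust-region SQP methods, adaptive mesh refinement, inexact linear solvers, penalty parameter, global convergence.

## 1. Introduction

In this paper we simplify the convergence analysis of the adaptive multilevel SQP method of Ziems and Ulbrich [11]. The method solves problems of the form

$$\min_{y\in Y,\;u\in U} f(y,u)\quad\text{subject to}\quad C(y,u)=0. \tag{1.1}$$

The state $y$ and the control $u$ lie in Hilbert spaces, and $C:Y\times U\to V^*$ is the weak form of a PDE with a reflexive Banach space $V$ of test functions. The method takes inexact composite steps on a grid that it refines during the optimization. The main result of [11], Theorems 4.14 and 4.15 there, is its global convergence for the infinite-dimensional problem (1.1).

The analysis belongs to a line of work on trust-region methods with an augmented Lagrangian merit function [2, 3]. Inexact linear solvers are treated in [5, 6]. The multilevel method is extended to control constraints in [10], and [9] replaces the quasi-normal step by a nonlinear PDE solve. The adaptive methods in [1, 4] work with the reduced problem, where no penalty parameter has to be controlled. For other merit functions in finite dimensions see [7, 8]. These papers analyze different algorithms. For the theorem considered here we know of no earlier proof simpler than the original one.

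That proof uses thirteen lemmas. Its hardest part is to show that the penalty parameter $\rho_k$ stays bounded away from stationary points. It derives a two-regime threshold on the radius $\Delta_k$ for the acceptance of a step, depending on the discrete constraint norm. It then reaches a contradiction through several limit arguments along the iterations in which $\rho_k$ grows [11, Lemmas 4.10–4.13].

Our aim is to replace this by two inequalities. Let $p\in(0,1]$ be the exponent in the accuracy requirement for the tangential step. Away from stationary points we show that, up to positive constants,

$$\Delta_k^p\,(1+\rho_{k-1}\Delta_k)\gtrsim1\quad\text{for all }k,\qquad\qquad \rho_{k-1}\Delta_k\lesssim1\quad\text{if }\rho_k>\rho_{k-1}. \tag{1.2}$$

If the penalty parameter grows, inserting the second inequality into the first gives $\Delta_k\gtrsim1$, and hence $\rho_{k-1}\lesssim1$. No case distinction or subsequence is needed. We also compare the actual and predicted reductions directly. This removes the auxiliary quantity $\mathrm{rpred}$, which [11] adopts from [6], together with the condition imposed on it.

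Several ingredients are not new. The Taylor expansions and the final summation with the infinite-dimensional merit function follow [11]. The bound on $E$ in (4.1) corresponds to [2, Lemma 7.3] and [11, Lemma 4.12]. The device of bounding the product of penalty parameter and radius when the former grows, and playing this against a lower bound for the radius, goes back, to the best of our recollection, to El-Alem [3]. Our contribution is the first inequality in (1.2) and the resulting short argument. That inequality contains no grid-dependent quantity, so refinement does not affect it.

Section 2 fixes the notation, and section 3 states the algorithm and the assumptions. Section 4 contains the whole proof and uses no result from the papers cited. Section 5 shows that the two conditions we have made explicit cannot be left out.

## 2. Optimality conditions and discretization

**2.1. Optimality conditions.** Write $X=Y\times U$ and $x=(y,u)$. Subscripts $x,y,u$ on functions denote derivatives. With the Lagrangian $l(x,\lambda)=f(x)+\langle\lambda,C(x)\rangle$, $\lambda\in V$, the residual of the optimality system is

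$$R(x,\lambda)=\|l_y(x,\lambda)\|_{Y^*}+\|l_u(x,\lambda)\|_{U^*}+\|C(x)\|_{V^*}.$$

A point $x$ is *stationary* if $R(x,\lambda)=0$ for some $\lambda\in V$.

**2.2. Discretized problem.** A grid $h$ determines finite-dimensional subspaces $Y_h\subset Y$, $U_h\subset U$ and $V_h\subset V$. We set $X_h=Y_h\times U_h$. The discretization is conforming: for $x\in X_h$, the discrete constraint $C^h(x)\in V_h^*$ is the restriction of $C(x)$ to $V_h$. Thus $l(x,\lambda)=f(x)+\langle\lambda,C^h(x)\rangle$ on $X_h\times V_h$.

Refinement enlarges the subspaces. Prolongation leaves functions unchanged and extends functionals. In particular, discrete dual norms do not decrease under refinement.

## 3. The multilevel trust-region SQP algorithm

### 3.1. Components of the algorithm

The index $k$ counts all trial steps, accepted or not. The current iterate is $(x_k,\lambda_k)\in X_h\times V_h$, and $H_k$ is a symmetric approximation of $l_{xx}(x_k,\lambda_k)$. The operators $C^h_x,C^h_y,C^h_u$ are evaluated at $x_k$, and

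$$W_k=\begin{pmatrix}-(C^h_y)^{-1}C^h_u\\ I\end{pmatrix},\qquad\text{so that}\qquad C^h_xW_k=0.$$

The parameters $\kappa_i,\kappa_\lambda,\xi_i,\tilde c_i,\nu,\delta$ are fixed positive numbers. Further, $\kappa,\eta_1\in(0,1)$, $p\in(0,1]$, $0<\alpha_0\le\alpha_1<1$ and $0<\Delta_{\min}\le\Delta_{\max}$.

**3.1.1. Quasi-normal step.** For $s^n_k=(s^n_{y,k},0)\in X_h$ put

$$c_k=\|C^h(x_k)\|_{V_h^*},\qquad z_k=C^h(x_k)+C^h_xs^n_k,\qquad N_k=c_k^2-\|z_k\|_{V_h^*}^2.$$

The step has to satisfy

$$\|s^n_k\|_X\le\Delta_k,\qquad N_k\ge\kappa_1c_k\min\{\kappa_2c_k,\Delta_k\}. \tag{3.1}$$

**3.1.2. Adjoint state and reduced gradient.** An inexact adjoint state $\lambda_k^+\in V_h$, written $\lambda^h_{k+1}=\lambda_k^h+\Delta\lambda_k^h$ in [11], determines a residual $a_k$ and an inexact reduced gradient $\hat g_k$. With $g_k=\|\hat g_k\|_{U_h^*}$, the definition and the accuracy requirement are

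$$(a_k,\hat g_k)=l_x(x_k,\lambda_k^+)+H_ks^n_k\ \text{ in }Y_h^*\times U_h^*,\qquad \|a_k\|_{Y_h^*}\le\kappa_\lambda\min\{g_k,\Delta_k\}. \tag{3.2}$$

Since $C^h_xW_k=0$, we have $W_k^*(l_x(x_k,\lambda_k)+H_ks^n_k)=\hat g_k+W_k^*(a_k,0)$. For $\xi_1\ge\kappa_\lambda\sup\|W_k\|$, condition (3.2) therefore implies

$$\|\hat g_k-W_k^*(l_x(x_k,\lambda_k)+H_ks^n_k)\|_{U_h^*}\le\xi_1\min\{g_k,\Delta_k\}. \tag{3.3}$$

**3.1.3. Tangential step.** Let $\hat H_k$ approximate the reduced Hessian. The control component of the tangential step $s^t_k=(s^t_{y,k},s_{u,k})\in X_h$ has to satisfy $\|s_{u,k}\|_U\le\Delta_k$ and

$$T_k:=-\langle\hat g_k,s_{u,k}\rangle-\tfrac12\langle s_{u,k},\hat H_ks_{u,k}\rangle\ge\kappa_4g_k\min\{\kappa_5g_k,\kappa_6\Delta_k\}. \tag{3.4}$$

The curvature along the step is required to obey

$$|\langle s_{u,k},\hat H_ks_{u,k}\rangle|\le\xi_2\|s_{u,k}\|_U^2. \tag{3.5}$$

The state component solves the linearized equation up to a residual $r_k=C^h_xs^t_k$ with

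$$\|r_k\|_{V_h^*}\le\xi_3\Delta_k^{1+p}. \tag{3.6}$$

The trial step is $s_k=s^n_k+s^t_k$.

**3.1.4. Penalty parameter and trust-region radius.** The predicted reduction [11, (3.17)] is

$$\mathrm{pred}_k(\rho)=T_k+E_k+\rho N_k,$$

where

$$E_k=-\langle l_x(x_k,\lambda_k),s^n_k\rangle-\tfrac12\langle s^n_k,H_ks^n_k\rangle-\langle\lambda_k^+-\lambda_k,z_k\rangle.$$

If the inequality

$$\mathrm{pred}_k(\rho)\ge\kappa T_k+\tfrac{\rho}{2}N_k \tag{3.7}$$

holds for $\rho=\rho_{k-1}$, then $\rho_k=\rho_{k-1}$. Otherwise $\rho_k$ is the least $\rho\ge(1+\nu)\rho_{k-1}$ for which it holds. This is well defined, because $N_k>0$ if $c_k>0$, while $s_k^n=0$ and $E_k=N_k=0$ if $c_k=0$.

We set $\mathrm{pred}_k=\mathrm{pred}_k(\rho_k)$ and

$$\mathrm{ared}_k=l(x_k,\lambda_k)-l(x_k+s_k,\lambda_k^+)+\rho_k\big(c_k^2-\|C^h(x_k+s_k)\|_{V_h^*}^2\big).$$

The *ratio test* is $\mathrm{ared}_k\ge\eta_1\mathrm{pred}_k$. We allow every radius update with

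$$\Delta_{k+1}\in\begin{cases}[\alpha_0\Delta_k,\alpha_1\Delta_k]&\text{if the ratio test fails},\\ [\Delta_{\min},\Delta_{\max}]&\text{otherwise}.\end{cases} \tag{3.8}$$

**3.1.5. Refinement criteria.** Here $l_y$ and $l_u$ are evaluated at $(x_k,\lambda_k^+)$. The error estimators $\eta_C,\eta_y,\eta_u$ are assumed reliable: for a constant $K$ independent of $k$ and the grid,

$$\begin{aligned}\|C(x_k)\|_{V^*}&\le K(\eta_C+c_k),\\ \|l_y\|_{Y^*}&\le K(\eta_y+\|l_y\|_{Y_h^*}),\\ \|l_u\|_{U^*}&\le K(\eta_u+\|l_u\|_{U_h^*}).\end{aligned} \tag{3.9}$$

For the stopping tolerance $\varepsilon_{tol}\ge0$, the grid is tested by

$$\eta_C\le\max\{\tilde c_1c_k+\tilde c_2g_k,\ \tilde c_3\varepsilon_{tol}\}, \tag{3.10a}$$

$$\eta_y\le\max\{\tilde c_4\|l_y\|_{Y_h^*}+\tilde c_5(c_k+g_k),\ \tilde c_6\varepsilon_{tol}\}, \tag{3.10b}$$

$$\eta_u\le\max\{\tilde c_7\|l_u\|_{U_h^*}+\tilde c_8(c_k+g_k),\ \tilde c_9\varepsilon_{tol}\}. \tag{3.10c}$$

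A last test concerns the trial point. With $\gamma_h(x)=\|C(x)\|_{V^*}^2-\|C^h(x)\|_{V_h^*}^2\ge0$ it reads

$$\mathrm{ared}_k\ge(1+\delta)\rho_k\big(\gamma_h(x_k+s_k)-\gamma_h(x_k)\big). \tag{3.11}$$

### 3.2. The algorithm and its assumptions

**ALGORITHM 3.1.**

- **S.0.** Fix $\varepsilon_{tol}\ge0$, $\rho_{-1}\ge1$, $\Delta_0\in[\Delta_{\min},\Delta_{\max}]$, a grid $h$, and $(x_0,\lambda_0)\in X_h\times V_h$.

For $k=0,1,2,\dots$:

- **S.1.** Find $s_k^n$ with (3.1).
- **S.2.** Find $\lambda_k^+$ and $\hat g_k$ with (3.2).
- **S.3.** If (3.10b) or (3.10c) fails, refine. Then return to S.2 if (3.1) still holds, and to S.1 if it does not.
- **S.4.** If (3.10a) fails, refine until it holds. Then return to S.1 if (3.1) fails, and otherwise to S.2 if (3.3) fails.
- **S.5.** Stop if $c_k\le\varepsilon_{tol}$ and $g_k\le\varepsilon_{tol}$.
- **S.6.** Find $s_{u,k}$ as in section 3.1.3.
- **S.7.** Determine $\rho_k$ from (3.7).
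- **S.8.** Find $s^t_{y,k}$ with (3.6).
- **S.9.** Choose $\Delta_{k+1}$ by (3.8). If the ratio test fails, reject the step and end the iteration.
- **S.10.** If (3.11) holds, accept the step. Otherwise reject it and refine.

Acceptance means $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\lambda_k^+)$. Rejection means $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$.

This is [11, Algorithm 3.9] with two relaxations. The rule (3.8) contains the radius update used there, and S.8 omits the additional requirement [11, (3.18)] on $r_k$. Results for Algorithm 3.1 therefore apply to the original method.

We assume that all $x_k$ and $x_k+s_k$ lie in an open convex set $D\subset X$. The bounds below are uniform over all grids that occur.

- **A.1.** $f$ and $C$ are of class $C^2$ on $D$.
- **A.2.** The state Jacobians $C_y$ and $C_y^h$ are invertible on $D$.
- **A.3.** $f$, $f_x$, $f_{xx}$, $C$, $C^h_x$, $C^h_{xx}$ and $(C^h_y)^{-1}$ are bounded on $D$.
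- **A.4.** $H_k$, $W_k$ and $\lambda_k$ are bounded.
- **A.5.** Refinement does not stall the method: every iteration reaches S.5, and S.10 does not reject infinitely many steps without an acceptance in between.

**REMARK 3.2.** A.1–A.4 are the assumptions listed in [11]. Two further points are implicit there.

1. A.5 expresses that the algorithm is well defined and that S.10 refines "properly"; see [11, Remark 3.7 and section 4.2]. The proof of [11, Theorem 4.14] passes to the limit along the accepted steps. It thus presupposes that a nonterminating run has infinitely many of them, which implies A.5.
2. Condition (3.5) is printed in [11, (3.12)] without the absolute value, but [11, Lemma 4.5] uses the two-sided bound.

Example 5.2 shows that the theorem is false if either point is disregarded.

## 4. Convergence analysis

Assume A.1–A.5. Quantities with index $k$ refer to the grid on which iteration $k$ reaches S.5. On that grid (3.1), (3.3) and (3.10a) hold. We have $0<\Delta_k\le\Delta_{\max}$ and $\rho_k\ge\rho_{k-1}\ge1$ throughout.

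We write $A\lesssim B$ if $A\le MB$ for a constant $M>0$ independent of $k$, the grid and the penalty parameter. The symbol $O(B)$ denotes a term of norm $\lesssim B$. Within a single iteration we drop the index $k$.

### 4.1. Auxiliary estimates

On the grid where $\lambda^+$ was computed, (3.2) gives $(C^h_y)^*\lambda^+=a-f_y-(Hs^n)_y=O(1)$, where $(Hs^n)_y$ is the $y$-component of $Hs^n$. Hence $\lambda^+=O(1)$. From $N\ge0$ and $s^n_y=(C^h_y)^{-1}(z-C^h(x))$ we then obtain

$$\|z\|\le c,\qquad\|s^n\|\lesssim c,\qquad|E|\lesssim c. \tag{4.1}$$

**LEMMA 4.1.** *In every iteration, $R(x_k,\lambda_k^+)\lesssim c_k+g_k+\varepsilon_{tol}$.*

*Proof.* The bound for $\|C(x)\|_{V^*}$ follows from (3.9) and (3.10a).

Let $h'$ be the grid of the last pass through S.2 in this iteration. Then (3.2), (3.10b) and (3.10c) hold on $h'$. Afterwards $s^n$ and $\lambda^+$ do not change, and $c$ and $g$ cannot decrease. So (3.2) and (4.1) give

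$$\|l_y(x,\lambda^+)\|_{Y_{h'}^*}+\|l_u(x,\lambda^+)\|_{U_{h'}^*}\lesssim g+\|s^n\|\lesssim g+c.$$

Now apply (3.10b), (3.10c) and (3.9) on $h'$. ∎

**LEMMA 4.2.** *Every trial step satisfies*

$$|\mathrm{ared}_k-\mathrm{pred}_k|\lesssim\Delta_k^p\,(1+\rho_k\Delta_k)\,(\Delta_k+\rho_kN_k).$$

*Proof.* Note that $\Delta^2\lesssim\Delta^{1+p}\lesssim\Delta$. Since $s^t-Ws_u=((C^h_y)^{-1}r,0)$, condition (3.6) gives

$$s=s^n+Ws_u+O(\Delta^{1+p})=O(\Delta).$$

By Taylor's theorem,

$$C^h(x+s)=z+r+O(\Delta^2)=z+O(\Delta^{1+p}). \tag{4.2}$$

By (3.3) and (3.5),

$$\langle l_x(x,\lambda),Ws_u\rangle=\langle\hat g,s_u\rangle+O(\Delta^2)=-T+O(\Delta^2).$$

Expanding $l(\cdot,\lambda)$ on $X_h$ and inserting these three relations, we find

$$\begin{aligned}l(x+s,\lambda^+)-l(x,\lambda)&=\langle l_x(x,\lambda),s\rangle+\langle\lambda^+-\lambda,C^h(x+s)\rangle+O(\Delta^2)\\&=\langle l_x(x,\lambda),s^n\rangle-T+\langle\lambda^+-\lambda,z\rangle+O(\Delta^{1+p})\\&=-T-E+O(\Delta^{1+p}).\end{aligned}$$

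Thus $\mathrm{ared}-\mathrm{pred}=\rho\big(\|z\|^2-\|C^h(x+s)\|^2\big)+O(\Delta^{1+p})$.

By (4.2) and $\|z\|\le c$, the difference of squares is $O(\Delta^{1+p}(c+\Delta))$. By (3.1),

$$c\Delta\le c\min\{c,\Delta\}+\Delta^2\lesssim N+\Delta^2.$$

Therefore

$$|\mathrm{ared}-\mathrm{pred}|\lesssim\Delta^p(\Delta+\rho N+\rho\Delta^2)\le\Delta^p(1+\rho\Delta)(\Delta+\rho N).\qquad∎$$

### 4.2. Acceptance of steps

In this subsection and the next we consider an infinite run such that, for some $\varepsilon>0$,

$$c_k+g_k\ge\varepsilon\quad\text{for all }k. \tag{4.3}$$

Constants may now depend on $\varepsilon$. One of $c_k,g_k$ is at least $\varepsilon/2$, and $\Delta_k\le\Delta_{\max}$. Hence (3.1) and (3.4) give the first of the following bounds. The second follows from it by (3.7) and $\rho_k\ge1$:

$$T_k+N_k\gtrsim\Delta_k,\qquad\mathrm{pred}_k\gtrsim\Delta_k+\rho_kN_k. \tag{4.4}$$

**LEMMA 4.3.** *Under (4.3), $\Delta_k^p(1+\rho_{k-1}\Delta_k)\gtrsim1$ for all $k$.*

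*Proof.* The claim is clear if $\Delta_k\ge\Delta_{\min}$. Otherwise $k\ge1$, step $j=k-1$ failed the ratio test, and $\Delta_k\ge\alpha_0\Delta_j$. By Lemma 4.2 and (4.4),

$$(1-\eta_1)\,\mathrm{pred}_j<\mathrm{pred}_j-\mathrm{ared}_j\lesssim\Delta_j^p(1+\rho_j\Delta_j)\,\mathrm{pred}_j.$$

Divide by $\mathrm{pred}_j>0$ and use $\Delta_j\le\Delta_k/\alpha_0$. ∎

### 4.3. Penalty parameter

**LEMMA 4.4.** *Under (4.3), $\rho_k$ is eventually constant and $\inf_k\Delta_k>0$.*

*Proof.* Let $\rho_k>\rho_{k-1}$. Then (3.7) fails for $\rho_{k-1}$, so by (4.1)

$$(1-\kappa)T_k+\tfrac12\rho_{k-1}N_k<-E_k\lesssim c_k. \tag{4.5}$$

Together with (4.4) and $\rho_{k-1}\ge1$ this gives $\Delta_k\lesssim c_k$. Hence $c_k>0$, and $N_k\gtrsim c_k\Delta_k$ by (3.1). Inserting this into (4.5) and cancelling $c_k$ yields

$$\rho_{k-1}\Delta_k\lesssim1.$$

Lemma 4.3 now gives $\Delta_k\gtrsim1$, and therefore $\rho_{k-1}\lesssim1$.

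So the penalty parameter is increased only while it lies below a fixed bound. Each increase multiplies it by at least $1+\nu$, so it reaches a final value $\rho_*$. By Lemma 4.3, $\Delta_k^p(1+\rho_*\Delta_{\max})\gtrsim1$ for all $k$. ∎

### 4.4. Global convergence result

The following statement contains [11, Theorems 4.14 and 4.15].

**THEOREM 4.5.** *Let Algorithm 3.1 be run with nested conforming discretizations, the curvature bound (3.5) and reliable estimators (3.9), and let A.1–A.5 hold.*

1. *If $\varepsilon_{tol}>0$, the algorithm stops in some iteration $k$, with $c_k\le\varepsilon_{tol}$ and $g_k\le\varepsilon_{tol}$.*
2. *If $\varepsilon_{tol}=0$, then either it stops at a stationary point of (1.1), or $\liminf_{k\to\infty}(c_k+g_k)=0$ and*

$$\liminf_{k\to\infty}\Big(\|l_y(x_k,\lambda_k^+)\|_{Y^*}+\|l_u(x_k,\lambda_k^+)\|_{U^*}+\|C(x_k)\|_{V^*}\Big)=0.$$

*Proof.* We first show that no infinite run satisfies (4.3). Suppose that one does. By Lemma 4.4 and (4.4) there are $k_0$, $\rho_*$ and $\theta>0$ with $\rho_k=\rho_*$ and $\mathrm{pred}_k\ge\theta$ for all $k\ge k_0$. The numbers

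$$L_k=l(x_k,\lambda_k)+\rho_*\|C(x_k)\|_{V^*}^2$$

are bounded below by A.3 and A.4. Neither a rejection nor a refinement changes them. For an accepted step with $k\ge k_0$, (3.11) and the ratio test give

$$L_k-L_{k+1}=\mathrm{ared}_k-\rho_*\big(\gamma_h(x_k+s_k)-\gamma_h(x_k)\big)\ge\frac{\delta}{1+\delta}\,\mathrm{ared}_k\ge\frac{\delta\eta_1\theta}{1+\delta}.$$

So only finitely many steps are accepted. By A.5, only finitely many are rejected in S.10. All later steps fail the ratio test, so $\Delta_{k+1}\le\alpha_1\Delta_k$ for large $k$. Then $\Delta_k\to0$, which contradicts Lemma 4.4.

Thus every infinite run has $\inf_k(c_k+g_k)=0$. By S.5 it also has $c_k+g_k>\varepsilon_{tol}$ for all $k$. For $\varepsilon_{tol}>0$ this is impossible, which proves part 1.

For $\varepsilon_{tol}=0$ it forces $\liminf_k(c_k+g_k)=0$, and Lemma 4.1 gives $\liminf_kR(x_k,\lambda_k^+)=0$. If instead the algorithm stops, then $c_k=g_k=0$, and Lemma 4.1 gives $R(x_k,\lambda_k^+)=0$. ∎

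## 5. Discussion of the assumptions

**REMARK 5.1.** The second half of A.5 may be replaced by the consistency condition [11, (3.24)]. That condition includes $\gamma_h(x_k+s_k)\to0$ when there are infinitely many refinements. In the proof above, every step with $k\ge k_0$ that reaches S.10 has $\mathrm{ared}_k\ge\eta_1\theta$ and $\rho_k=\rho_*$. Infinitely many rejections in S.10 would cause infinitely many refinements. Since $\gamma_h\ge0$, every sufficiently late step reaching S.10 would then satisfy (3.11), a contradiction.

**EXAMPLE 5.2.** Neither point of Remark 3.2 can simply be dropped. Let $Y=U=V=\ell^2$ with unit vectors $e_i$, and let

$$f(y,u)=-(u,e_1),\qquad C(y,u)=y-u.$$

On level $n\ge1$ take $Y_h=V_h=\operatorname{span}\{e_1,\dots,e_n\}$ and $U_h=\operatorname{span}\{e_1,\dots,e_{n+1}\}$. A refinement raises $n$ by one. As estimators take the norms of the components of the residuals orthogonal to the discrete spaces.

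Let $D$ be the open ball of radius $3$ about $0$. Choose $x_0=0$, $\lambda_0=0$, $H_k=0$, $\rho_{-1}=1$, $\Delta_{\min}=\Delta_{\max}=2$, $\kappa_4=\kappa_5=\kappa_6=1$ and $\varepsilon_{tol}<1$. At $x_0$ we take $s^n=0$ and $\lambda^+=0$. Then $c=0$, $g=1$, and all estimators vanish. Consider two runs.

1. Take $\hat H_k=0$ and $s_k=(e_1,e_1+e_{n+1})$. Then $r_k=0$ and $\mathrm{ared}_k=\mathrm{pred}_k=1$, while $\gamma_h(x_0+s_k)-\gamma_h(x_0)=1$. Every step is rejected in S.10, so the second half of A.5 is violated.
2. Take $\hat H_k=-\frac{2}{\eta_1\Delta_k}I$ and $s_k=\Delta_k(e_1,e_1)$. The curvature is bounded above but not below. Here $r_k=0$, $\mathrm{ared}_k=\Delta_k$ and $\mathrm{pred}_k=(1+1/\eta_1)\Delta_k$. Every step fails the ratio test.

Both runs satisfy A.1–A.4 and, since $r_k=0$, also [11, (3.18)]. Both remain forever at $x_0$, with $R(x_k,\lambda_k^+)=1$.
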